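# How Much Consensus Does the Decentralized Power Method Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $c$ gossip rounds per iteration, the decentralized power method and its differentially private variant iterate a matrix $\Xi$ in place of $XX^\top$. Existing guarantees make the two matrices close, which requires $c$ of the order of the network's relaxation time. We ask how small $c$ can be if only their principal eigenvectors must be close. We answer this, up to a logarithm, on every vertex-transitive network of $m$ agents holding $s\ge1$ i.i.d. rows each. The governing quantity is $\kappa^2=m^{-1}\sum_{k\ge2}\big(w_k^c/(1-w_k^c)\big)^2$, where the $w_k$ are the eigenvalues of the mixing matrix. We obtain an explicit formula for the mean squared error, of order $\kappa^2/s$, that remains valid far below the relaxation time. On a ring the threshold is $m^{3/2}$ rounds rather than $m^2$. Below it the computed eigenvector concentrates on a vanishing fraction of the agents and is asymptotically orthogonal to the true one. On periodic grids of dimension $\nu\ge5$ the threshold is $(\log m)^{2/\nu}$, which shows that the logarithm in the general theorem is necessary.

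## I. Introduction

Agents that each hold some rows of a matrix $X\in\mathbb R^{n\times d}$ can estimate the principal eigenvector $u$ of $XX^\top$ without a server by using the Decentralized Power Method (D-PM) [2]. Campbell, Scaglione and Peisert [1] recently gave a differentially private version (D-DP-PM) whose iterates remain Gaussian. Both methods replace a network-wide sum by $c$ rounds of gossip with a mixing matrix $W$. If agent $i$ holds the block $X_i$ and $\mathrm D(X)=\operatorname{diag}(X_1,\dots,X_m)$, the matrix actually being iterated is

$$\Xi=m\,\mathrm D(X)\,(W^c\otimes I_d)\,\mathrm D(X)^\top. \tag{1}$$

Its principal eigenvector $q$ differs from $u$, and further iterations do not remove this bias.

In [1] the bias is controlled by assuming that $\|\Xi-XX^\top\|$ is below the eigengap of $XX^\top$. In effect, every iteration must come close to consensus. In this paper we ask what happens when it does not: **how many gossip rounds are needed for $q$ to be close to $u$, and what does the method compute with fewer?**

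### A. Notation and Preliminaries

There are $m\ge2$ agents with $s\ge1$ rows each, so $n=ms$. A *field* is a vector $y=(y_1,\dots,y_m)$ with $y_i\in\mathbb R^d$. We write $\|y\|$ for its Euclidean norm, $\|y\|_\infty=\max_i|y_i|$, $\bar y=m^{-1}\sum_i y_i$ and $y_i^\circ=y_i-\bar y$.

Matrices of size $m\times m$ or $d\times d$ act on fields through the corresponding index, and we suppress the Kronecker factors. The $(i,j)$ block of an operator $M$ is $M_{ij}$. Its operator, Frobenius and Schatten-4 norms are $\|M\|$, $\|M\|_F$ and $\|M\|_4$. The notation $a\ll b$ means $a/b\to0$.

**Assumption 1 (Data).** The rows are i.i.d. copies of $x\in\mathbb R^d$, where $d\ge2$ and $|x|^2\le R$. The matrix $\Sigma=\mathbb E xx^\top$ has orthonormal eigenvectors $v_j$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d$. We put $v=v_1$, $g=1-\lambda_2$ and $\sigma_j^2=\operatorname{Var}[(v^\top x)(v_j^\top x)]$, and assume $\sigma_1>0$.

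**Assumption 2 (Network).** The matrix $W$ is symmetric, stochastic and positive semidefinite, with eigenvalues $1=w_1>w_2\ge\dots\ge w_m$. It is invariant under a group of permutations acting transitively on the agents. The number $c\ge2$ is even.

Assumption 2 covers lazy gossip on rings, periodic grids, hypercubes and all other connected Cayley graphs. It includes the mixing matrix used in the experiments of [1]. Constants $C$ may change from line to line. In the results for general networks they depend only on the law of $x$, and never on $W$, $m$, $s$ or $c$.

### B. Prior Art

The closest work is that of Suleiman, Pesavento and Zoubir [3]. They identified the limit of D-PM as an eigenvector of (1) and expanded its error to first order around the centralized problem, on a fixed network. The bound in [1] uses the Davis–Kahan theorem and has a consensus term proportional to $w_2^c$. Both analyses treat $\Xi-XX^\top$ as small.

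DeEPCA [4] and the accelerated method of Aguié, Even and Massoulié [5] handle arbitrary data by modifying the algorithm. Their guarantees use at least of order $(1-w_2)^{-1/2}$ accelerated gossip rounds per iteration. For stochastic gradient descent on homogeneous data, Vogels, Hendrikx and Jaggi [6] showed that the spectral gap can be a poor measure of the network's effect.

We will see that $\Xi$ is a matrix-valued relative of a random Schrödinger operator, and our grid exponents agree with the scalings known for scalar operators. In dimension at most three the relevant scaling is that of the white-noise Anderson Hamiltonian [7]. Merkl and Wüthrich [8] found a transition on a logarithmic scale for the principal eigenvalue in dimension at least four. Green's function fluctuations in dimension four were recently obtained in [9], [10].

Our setting differs from these works in that we control the eigenvector at every agent, on an arbitrary transitive network. The weights are matrices, so Perron–Frobenius positivity is unavailable, and the perturbation can be much larger than the spectral gap.

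**Contributions:**

- We give a condition for accuracy on every vertex-transitive network, with a formula for the error and the eigengap of $\Xi$ (Theorem 1). It allows one row per agent.
- We prove a converse in terms of the same quantity $\kappa^2/s$ (Theorem 2).
- We determine the order of the threshold on rings and on grids of dimension at least five. In dimensions two, three and four we determine it within a factor $\sqrt{\log m}$ (Theorem 3).

## II. The Power Method with Finite Consensus

### A. Decentralized Power Iteration

In each iteration agent $i$ forms $X_i^\top q_i^{(t-1)}$, gossips it for $c$ rounds, and multiplies the result by $X_i$. Stacking the agents gives the recursion of [1],

$$q^{(0)}=\varsigma_0\zeta^{(0)},\qquad q^{(t)}=\alpha\,\Xi q^{(t-1)}+\varsigma_t\zeta^{(t)}. \tag{2}$$

Here $\alpha,\varsigma_0>0$ and the $\zeta^{(t)}$ are independent standard Gaussian vectors. D-PM is the case $\varsigma_t=0$ for $t\ge1$.

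Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Xi/n$, and let $q$ be any unit eigenvector for $\mu_1$. At $q$, the gossip output of agent $i$ is

$$\psi_i\ \propto\ \sum_j (W^c)_{ij}X_j^\top q_j,$$

with a factor common to all agents. This is the agent's estimate of the principal direction. We measure accuracy by $\sin(u,q)$ and by the worst-agent error

$$\mathrm{err}_\infty=\inf_{t\in\mathbb R}\ \max_i|t\psi_i-v|.$$

### B. An Equivalent Operator on the Network

Put $Q=W^{c/2}$, $P=W^c$, $A_i=X_i^\top X_i/s$ and $E_i=A_i-\Sigma$. Let $A$ and $E$ be the corresponding block-diagonal operators. With $F=\mathrm D(X)Q/\sqrt s$ we have $\Xi/n=FF^\top$. Hence $\Xi/n$ has the same nonzero eigenvalues as

$$H=F^\top F=QAQ=H_0+V,\qquad H_0=P\Sigma,\quad V=QEQ. \tag{3}$$

For the corresponding top eigenvector $\phi$ of $H$, we have $q\propto F\phi$ and may take $\psi=Q\phi$. The top eigenvector of $H_0$ is the constant field $e=(v,\dots,v)$, and the eigengap of $H_0$ is

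$$\gamma=\min\{g,\,1-w_2^c\}.$$

Gossip favors a flat eigenvector, while $V$ favors regions where the data happen to have more energy.

## III. Analysis

The outcome of this competition is described by

$$\kappa^2=\frac1m\sum_{k\ge2}\Big(\frac{w_k^c}{1-w_k^c}\Big)^2,\qquad p=Q_{11},\qquad K=\kappa^2+p,\qquad \eta=\sqrt{\frac{K\log n}{s}}.$$

The number $p\ge1/m$ is the weight an agent retains on its own value after $c/2$ rounds.

### A. Convergence

**Theorem 1.** *Under Assumptions 1 and 2 there are constants $a_0,C>0$ such that the following holds whenever $\eta\le a_0$. With probability at least $1-2n^{-4}$,*

$$\mathrm{err}_\infty\le C\eta,\qquad \Big|1-\frac{\mu_2}{\mu_1}-\gamma\Big|\le C\eta\gamma. \tag{4}$$

*Moreover,*

$$\big|\mathbb E\sin^2(u,q)-\mathcal V\big|\le C\eta\,\frac Ks,\qquad \mathcal V=\frac1n\sum_{k=2}^m\sum_{j=1}^d\lambda_j\sigma_j^2\Big(\frac{w_k^c}{1-\lambda_jw_k^c}\Big)^2. \tag{5}$$

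The proof is in Appendices A–C. Since $\sigma_1^2\kappa^2/s\le\mathcal V\le C\kappa^2/s$, formula (5) is asymptotically exact when $\eta\to0$ and $p=O(\kappa^2)$.

The theorem allows $\eta\to0$ while $w_2^c\to1$. In that regime $\mu_2\to1$, whereas the second eigenvalue of $XX^\top/n$ tends to $1-g$. By Weyl's inequality, $\|\Xi-XX^\top\|$ is then asymptotically at least the entire eigengap. The Davis–Kahan bound is vacuous, yet $\sin(u,q)\to0$.

The proof is a bootstrap with three steps.

1. If $\phi$ is roughly flat, every spectral gap of $H$ is comparable to the corresponding gap of $H_0$. This bounds the Frobenius norm of the inverse of $\mu_1-H$ away from $\phi$. By symmetry, any given row of that inverse is small with constant probability.
2. An exact identity compares the eigenvectors of two datasets using the inverse for only one of them. Talagrand's inequality then turns the constant-probability bound into a Gaussian tail.
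3. Thus a roughly flat eigenvector is very likely to be much flatter. We switch on $V$ gradually and apply this improvement at each stage.

Combining Theorem 1 with the Gaussian description of the iterates in [1] gives a bound for D-DP-PM. As in [1], let

$$\rho=\frac{\sum_{t=0}^T(\alpha n\mu_2)^{-2t}\varsigma_t^2}{\sum_{t=0}^T(\alpha n\mu_1)^{-2t}\varsigma_t^2},$$

which equals $1$ for D-PM.

**Corollary 1.** *If $\eta\le a_0$ and $0<\tau<1$, then with probability at least $1-3\tau-2n^{-4}$,*

$$\sin^2(u,q^{(T)})\le\frac{CK}{s\tau}+\frac{2n\rho}{\tau^3}\,e^{-\gamma T}.$$

Reducing $c$ also reduces $\gamma$. For D-PM the corollary uses $cT=O\big((c+(1-w_2)^{-1})\log n\big)$ rounds in total. The network still has to mix, but it may do so over the whole run instead of within each iteration.

### B. Failure

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $a_1>0$ such that, if $p\log n\le a_1s$ and $\kappa^2\ge s$, then*

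$$\Pr(\mathrm{err}_\infty\ge a_1)\ge a_1.$$

The proof is in Appendix D. The condition on $p$ ensures that every agent's gossip average of the matrices $A_j$ is already close to $\Sigma$. The failure is therefore caused by the iteration, which amplifies small differences between regions. Under this condition, Theorems 1 and 2 place the transition between $\kappa^2\asymp s/\log n$ and $\kappa^2\asymp s$ on every transitive network.

## IV. Rings and Grids

Let the agents form the periodic grid $\mathbb Z_L^\nu$, so $m=L^\nu$. Each agent puts weight $1/2$ on itself and $1/(4\nu)$ on each neighbor. The case $\nu=1$ is the ring of [1]. Constants may now also depend on $\nu$.

**Theorem 3.** *Fix $\nu$, $s$ and a row distribution satisfying Assumption 1, and let $L\to\infty$. The following limits hold in probability. For the last column with $\nu\le3$, assume also that $x$ has a density whose square root has a square-integrable weak gradient on $\mathbb R^d$.*

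| Dimension | Order of relaxation time | $\sin(u,q)\to0$ if | $\sin(u,q)\to1$ if |
|---|---|---|---|
| $1$ | $m^2$ | $c\gg m^{3/2}$ | $c\ll m^{3/2}$ |
| $2$ | $m$ | $c\gg m^{1/2}\sqrt{\log m}$ | $c\ll m^{1/2}$ |
| $3$ | $m^{2/3}$ | $c\gg m^{1/6}\sqrt{\log m}$ | $c\ll m^{1/6}$ |
| $4$ | $m^{1/2}$ | $c\gg\log m$ | $1\ll c\ll\sqrt{\log m}$ |
| $\nu\ge5$ | $m^{2/\nu}$ | $c\gg(\log m)^{2/\nu}$ | $1\ll c\ll(\log m)^{2/\nu}$ |

*In the failure regime with $\nu\le3$, all but $o(1)$ of $\|q\|^2$ lies on $o(m)$ agents. On the ring, if $m^{3/2}\sqrt{\log m}\ll c\ll m^2$, then*

$$\mathbb E\sin^2(u,q)=(1+o(1))\,\frac{\sigma_1^2\,m^3}{45\,s\,c^2}. \tag{6}$$

The proof is in Appendix E. For $\nu\ge3$, the method is accurate with far fewer rounds than the diameter of the network. Almost all blocks of $\Xi$ are then zero, and $c$ is below the per-iteration requirements of [4], [5].

For $\nu\ge5$ we have $K\le C(c^{-\nu/2}+1/m)$. The last row therefore shows that $\log n$ in the hypothesis of Theorem 1 cannot be replaced by any $o(\log n)$.

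## V. Conclusion

For homogeneous data on a transitive network, the bias of the decentralized power method is governed by a sum over the whole spectrum of $W$. The method can be accurate long before gossip reaches consensus, and on rings and grids it fails completely below the thresholds of Theorem 3.

A factor $\sqrt{\log m}$ remains open in dimensions two, three and four. Our proofs do not cover nontransitive networks or heterogeneous data. The results concern utility and make no new privacy claim.

## Appendix

### A. Tools and Linear Estimates

We use two published inequalities.

*Talagrand's convex distance inequality* [11]. Let $X=(x_1,\dots,x_n)$ have independent coordinates, and let $\mathcal U,\mathcal U'$ be events. Suppose that for each $X\in\mathcal U$ there are weights $\beta_a\ge0$ with $\sum_a\beta_a^2\le1$ such that $\sum_a\beta_a\mathbf 1\{x_a\ne x_a'\}\ge t$ for every $X'\in\mathcal U'$. Then $\Pr(\mathcal U)\Pr(\mathcal U')\le e^{-t^2/4}$.

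*Matrix Bernstein inequality* [12]. Let $Z_a$ be independent centered symmetric $N\times N$ matrices with $\|Z_a\|\le b$ and $\|\sum_a\mathbb EZ_a^2\|\le b'$. Then

$$\Pr\Big(\big\|\textstyle\sum_aZ_a\big\|\ge t\Big)\le2N\exp\Big(-\dfrac{t^2}{2b'+2bt/3}\Big).$$

Suppose $\pm Z_a\preceq M_a$ for deterministic $M_a$ with $\|M_a\|\le b$. Then $Z_a=M_a^{1/2}O_aM_a^{1/2}$ with $\|O_a\|\le1$. Thus $Z_a^2\preceq bM_a$, and we may take $b'=b\|\sum_aM_a\|$.

We also use the classical ground-state representation. If a symmetric block matrix satisfies $M\phi=\mu\phi$, and $f\in\mathbb R^m$ multiplies blocks by scalars, direct expansion gives

$$\big((\mu-M)f\phi\big)_i=\sum_jM_{ij}\phi_j(f_i-f_j),\qquad \langle f\phi,(\mu-M)f\phi\rangle=\frac12\sum_{i,j}\phi_i^\top M_{ij}\phi_j(f_i-f_j)^2. \tag{7}$$

Let $\mathcal L=I-H_0$, let $G$ be its pseudoinverse, and let $\Pi_0$ be the orthogonal projection onto $e^\perp$. Then $G=\Pi_0+H_0G$. On $e^\perp$, the eigenvalues of $H_0G$ are $\lambda_jw_k^c/(1-\lambda_jw_k^c)$ for $(j,k)\ne(1,1)$. Since $\sum_kw_k^c\le mp$ and $mK\ge1$,

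$$\|Q\|_F^2+\|H_0G\|_F^2+\|GQ\|_F^2\le CmK. \tag{8}$$

By transitivity, each block row of these operators has squared Frobenius norm at most $CK$. Also $0\le Q_{ij}\le p$, because $Q$ is positive semidefinite with constant diagonal.

Write a field as $y=fv+r$, with $f\in\mathbb R^m$ and every $r_i\perp v$. Define

$$\mathcal D(f)=\langle f,(I-P)f\rangle,\qquad \mathcal N(y)=\langle y,\mathcal Ly\rangle\ge\mathcal D(f)+g\|r\|^2,$$

$$\mathcal B(y)=\frac12\sum_{i,j}v^\top V_{ij}v\,(f_i-f_j)^2+2\sum_{i,j}r_i^\top V_{ij}v\,(f_i-f_j).$$

Finally, let $\xi=GQEe$ be the first-order correction to $e$, and put $\eta_0=\sqrt{p\log n/s}\le\eta$.

**Lemma 1.** *If $\eta_0\le1$, there is an event $\mathcal F$ of probability at least $1-n^{-6}$ on which*

$$\|V\|\le C_1\eta_0,\qquad|\mathcal B|\le C_1\eta_0\,\mathcal N,\qquad\|QEe\|_\infty\le C_1\eta_0,\qquad\|\xi\|_\infty\le C_1\eta.$$

*Proof.* Each coordinate of $(QEe)_i$ or $\xi_i$ is a sum of $n$ independent centered terms. Their squared ranges sum to at most $Cp/s$ or $CK/s$, respectively. Hoeffding's inequality and a union bound give the last two estimates.

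A row held by agent $z$ contributes to $\langle y,Vy\rangle$ a term of absolute value at most $(R/s)|(Qy)_z|^2\le(Rp/s)\|y\|^2$. These dominating forms sum to at most $R\|y\|^2$. Matrix Bernstein gives the first estimate.

For $\mathcal B$ we use a leverage bound, as in spectral sparsification [13]. Let $\operatorname{Var}_z f$ be the variance of $f$ under the probability vector $Q_{z\cdot}$. Then $\sum_z\operatorname{Var}_zf=\mathcal D(f)$, and

$$\operatorname{Var}_z(f-Pf)\le p\|f-Pf\|^2\le p\,\mathcal D(f).$$

By transitivity, the nonnegative forms $f\mapsto\operatorname{Var}_z(Pf)$ all have the same trace relative to $\mathcal D$ on $\mathbf 1^\perp$. Their sum is $\mathcal D(Pf)$, whose relative trace is $\sum_{k\ge2}w_k^{2c}\le mp$. Hence $\operatorname{Var}_z(Pf)\le p\mathcal D(f)$, and so $\operatorname{Var}_zf\le4p\mathcal D(f)$.

Since $V_{ij}=\sum_zQ_{zi}Q_{zj}E_z$,

$$\mathcal B(y)=\sum_z\Big[v^\top E_zv\,\operatorname{Var}_zf+2\sum_iQ_{zi}\,r_i^\top E_zv\,\big(f_i-(Qf)_z\big)\Big].$$

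A row of agent $z$ contributes at most $(R/s)\big(2\operatorname{Var}_zf+\sum_iQ_{zi}|r_i|^2\big)$ in absolute value. Each such form is at most $(Cp/s)\mathcal N$, and their sum is at most $C\mathcal N$. All these forms are unchanged by adding a multiple of $e$ to $y$. Apply matrix Bernstein on $e^\perp$ with the inner product $\mathcal N$. ∎

### B. Concentration of a Flat Eigenvector

Fix $\theta\in[0,1]$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. In this subsection $A$ stands for $\Sigma+\theta E$, so that $H=QAQ=H_0+\theta V$. We still have $0\preceq A_i\preceq RI$. Write $\mu$ for the top eigenvalue of $H$.

Let $\mathcal G=\mathcal G(\theta,\epsilon)$ be the event that $\|V\|\le\epsilon$, that $|\mathcal B|\le\epsilon\mathcal N$, and that $H$ has a top eigenvector with

$$\langle\phi,e\rangle=m,\qquad\|\phi-e\|_\infty\le\epsilon.$$

On $\mathcal G$, define $U(fv+r)=f\phi+r$ and $\widetilde{\mathcal L}=U^\top(\mu-H)U$. Note that $Ue=\phi$, $\|U-I\|\le\epsilon$ and $|\mu-1|\le\epsilon$.

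**Lemma 2.** *On $\mathcal G$ we have $(1-C\epsilon)\mathcal L\preceq\widetilde{\mathcal L}\preceq(1+C\epsilon)\mathcal L$. In particular, $\mu$ is simple and its eigengap is $(1+O(\epsilon))\gamma$.*

*Proof.* By (7),

$$\langle y,\widetilde{\mathcal L}y\rangle=\frac12\sum_{i,j}\phi_i^\top H_{ij}\phi_j(f_i-f_j)^2+2\sum_{i,j}r_i^\top H_{ij}\phi_j(f_i-f_j)+\langle r,(\mu-H)r\rangle.$$

We have $\|H_{ij}\|\le RP_{ij}$. By Cauchy–Schwarz, replacing every $\phi_i$ by $v$ changes the first two terms by at most $C\epsilon(\mathcal D(f)+\|r\|^2)$. Replacing $\mu-H$ by $\mathcal L$ changes the third by at most $2\epsilon\|r\|^2$.

Because $r_i^\top\Sigma v=0$, the resulting expression is exactly $\mathcal N(y)+\theta\mathcal B(y)$. This proves the comparison. The statement about the gap follows from the Courant–Fischer theorem. ∎

Put $\Pi=I-\phi e^\top/m$ and $\Gamma=\Pi U\widetilde{\mathcal L}^+U^\top$, where $+$ denotes the pseudoinverse. Then

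$$y\perp e\ \text{ and }\ (\mu-H)y=h\quad\Longrightarrow\quad y=\Gamma h. \tag{9}$$

Indeed, $\widetilde{\mathcal L}U^{-1}y=U^\top h$. So $y$ and $U\widetilde{\mathcal L}^+U^\top h$ differ by a multiple of $\phi$, which $\Pi$ removes.

**Lemma 3.** *On $\mathcal G$, the operator $Y=(\Gamma-G)Q$ satisfies $\|Y\|_F\le C\epsilon\sqrt{mK}$.*

*Proof.* Let $S=G^{1/2}$. Lemma 2 gives $\widetilde{\mathcal L}^+=S(I+\Theta)S$ with $\|\Theta\|\le C\epsilon$. Also $\|\Pi U-\Pi_0\|\le C\epsilon$. Each term in

$$\Gamma-G=(\Pi U-\Pi_0)S(I+\Theta)SU^\top+S\Theta SU^\top+SS(U^\top-I)$$

therefore has the form $M_1SM_2SM_3$ with $\|M_1\|\|M_2\|\|M_3\|\le C\epsilon$.

Write $S=\Pi_0+S_1$. Since $\sqrt{1+t}-1\le\min(t,\sqrt t)$, (8) gives

$$\|S_1\|_F\le C\sqrt{mK},\qquad\|S_1\|_4^2\le C\sqrt{mK}.$$

Expand both factors $S$ in $M_1SM_2SM_3Q$. Bound the term without $S_1$ using $\|Q\|_F$, and the terms with one $S_1$ using $\|S_1\|_F$. For the last term use Hölder's inequality, $\|S_1M_2S_1\|_F\le\|M_2\|\|S_1\|_4^2$. ∎

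The next lemma is the main step. It does not require $K/s$ to be small.

**Lemma 4.** *Suppose $\Pr(\mathcal G)\ge1/2$, and let $\omega=\phi-e-\theta\xi$ on $\mathcal G$. There is a deterministic $\omega_*\in\mathbb R^d$ such that, for every agent $i$ and every $t>0$,*

$$\Pr\Big(\mathcal G\cap\big\{|\omega_i-\omega_*|>Ct\epsilon\sqrt{K/s}\big\}\Big)\le16d\,e^{-t^2/4}.$$

*Proof. Step 1: comparing two datasets.* Take any $X,X'\in\mathcal G$, and use primes for quantities built from $X'$. Let $N_j$ be the number of rows in which they differ at agent $j$, and let $N=\sum_jN_j$. Put $\Delta=A'-A$ and $\delta=\mu'-\mu$. Then $\|\Delta_j\|\le RN_j/s$. With $\psi'=Q\phi'$, the two eigenvalue equations give

$$(\mu-H)(\phi'-\phi)=Q\Delta\psi'-\delta\phi'. \tag{10}$$

Pairing with $\phi$ gives $\delta\langle\phi,\phi'\rangle=\langle\psi,\Delta\psi'\rangle$. All four fields are uniformly within $\epsilon$ of $e$, so $|\delta|\le CN/n$.

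Since $\phi'=QA'\psi'/\mu'$, the right side of (10) equals $Qb$, where

$$b=\Delta\psi'-(\delta/\mu')A'\psi',\qquad|b_j|\le C(N_j/s+N/n).$$

By (9), $\phi'-\phi=\Gamma Qb$. Subtracting $\theta(\xi'-\xi)=GQ\Delta e$ gives the exact identity

$$\omega'-\omega=Yb+GQ\Delta(\psi'-e)-\delta G\phi'. \tag{11}$$

Now $G\phi'=(\phi'-e)+H_0G(\phi'-e)$. The row bound following (8) therefore gives $|(G\phi')_i|\le C\epsilon\sqrt{mK}$. Let $h_i^2=\sum_j\|Y_{ij}\|_F^2$, so that $\sum_j\|Y_{ij}\|\le\sqrt m\,h_i$. Then (11) implies

$$|\omega_i'-\omega_i|\le\sum_jN_j\cdot\frac Cs\Big(\|Y_{ij}\|+\epsilon\|(GQ)_{ij}\|+\frac{h_i+\epsilon\sqrt K}{\sqrt m}\Big).$$

Assign the coefficient of $N_j$ to each of the $s$ rows of agent $j$. We obtain weights $\beta_a(X)$, **depending on $X$ but not on $X'$**, such that

$$|\omega_i'-\omega_i|\le\sum_a\beta_a(X)\mathbf 1\{x_a\ne x_a'\},\qquad\sum_a\beta_a(X)^2\le\frac Cs\,(h_i^2+\epsilon^2K). \tag{12}$$

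*Step 2: symmetry.* The law of the data and the event $\mathcal G$ are invariant under the symmetries of $W$. These symmetries permute the $h_i$ and the $\omega_i$. By Lemma 3,

$$\mathbb E[\mathbf 1_{\mathcal G}h_i^2]=m^{-1}\,\mathbb E[\mathbf 1_{\mathcal G}\|Y\|_F^2]\le C\epsilon^2K.$$

Take $i=1$. By Markov's inequality, there is an event $\mathcal T\subset\mathcal G$ of probability at least $1/4$ on which the weights in (12) have Euclidean norm at most $\Lambda=C\epsilon\sqrt{K/s}$.

*Step 3: concentration.* Let $\varphi$ be one coordinate of $\omega_1$, and let $\varphi_*$ be its median conditional on $\mathcal T$. Set

$$\mathcal U=\mathcal T\cap\{\varphi\le\varphi_*\},\qquad\mathcal U'=\mathcal G\cap\{\varphi\ge\varphi_*+t\Lambda\}.$$

By (12), Talagrand's inequality applies with the weights $\beta_a(X)/\Lambda$. Since $\Pr(\mathcal U)\ge1/8$, it gives $\Pr(\mathcal U')\le8e^{-t^2/4}$. The lower tail follows in the same way, because (12) bounds an absolute value.

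A union bound over the $d$ coordinates proves the claim for agent 1. By symmetry, the same $\omega_*$ works for every agent. ∎

### C. Convergence Proofs

**Proof of (4).** Since $\eta^2\ge(\log n)/n$, taking $a_0$ small forces $n$ to be large and $K\le s$. Consequently

$$\gamma^{-1}\le g^{-1}+1+\sqrt m\,\kappa\le C\sqrt n. \tag{13}$$

Let $\epsilon=M\eta$ for a constant $M\ge\max(1,C_1)$ chosen below, and write $\mathcal G_\theta=\mathcal G(\theta,\epsilon)$.

Suppose $\Pr(\mathcal G_\theta)\ge1/2$. Apply Lemma 4 with $t=C\sqrt{\log n}$ and take a union bound over the agents. On $\mathcal F\cap\mathcal G_\theta$, outside an event of probability $n^{-6}$,

$$\|\phi^\circ\|_\infty\le2\|\xi\|_\infty+2\max_i|\omega_i-\omega_*|\le C\eta+C\epsilon\eta.$$

Averaging the eigenvalue equation over the agents gives $(\mu-\Sigma)\bar\phi=\theta\,\overline{V\phi}$. The right side has norm at most $2C_1\eta$. Since $v^\top\bar\phi=1$ and $\mu-\Sigma\succeq g/2$ on $v^\perp$, we get $|\bar\phi-v|\le C\eta$. Thus

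$$\|\phi-e\|_\infty\le C_2\eta+C_2\epsilon\eta,$$

with $C_2$ independent of $M$. Choose $M\ge4C_2$. Then choose $a_0$ so that $C_2a_0\le1/4$ and $Ma_0\le\epsilon_0$. The bound becomes $\|\phi-e\|_\infty\le\epsilon/2$.

Now increase $\theta$ by $n^{-2}$. The operator changes by at most $n^{-2}$, while its eigengap is at least $1/(C\sqrt n)$ by Lemma 2 and (13). By the Davis–Kahan theorem, its unit top eigenvector moves by at most $Cn^{-3/2}$. The eigenvector normalized by $\langle\phi,e\rangle=m$ therefore moves by at most $C/n\le\epsilon/2$. We have shown that

$$\Pr(\mathcal G_\theta)\ge\tfrac12\quad\Longrightarrow\quad\Pr(\mathcal F\setminus\mathcal G_{\theta+n^{-2}})\le\Pr(\mathcal F\setminus\mathcal G_\theta)+n^{-6}.$$

At $\theta=0$ we have $\phi=e$, so $\mathcal F\subset\mathcal G_0$. Induction over $n^2$ steps gives $\Pr(\mathcal G_1)\ge1-2n^{-4}$. On $\mathcal G_1$ we have $\|Q\phi-e\|_\infty\le\epsilon$, and Lemma 2 gives the eigengap. ∎

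**Proof of (5).** Work on $\mathcal G_1$. Let $\hat v$ be the top unit eigenvector of $\hat\Sigma=X^\top X/n$, and let $\hat e$ be the corresponding constant field. Testing $V$ on constant fields shows that $\|\hat\Sigma-\Sigma\|\le\|V\|\le C\eta$. Since $u\propto F\hat e$ and $q\propto F\phi$,

$$\sin^2(u,q)=\frac{\min_t\langle\phi-t\hat e,H(\phi-t\hat e)\rangle}{\langle\phi,H\phi\rangle}.$$

The denominator is $m(1+O(\eta))$.

Averaging the eigenvalue equation gives $(\mu-\hat\Sigma)\bar\phi=\overline{V\phi^\circ}$. On $\hat v^\perp$ we have $\mu-\hat\Sigma\succeq g/2$. Hence $\phi=t_0\hat e+y$ for some $t_0$, with $\|y-\phi^\circ\|\le C\eta\|\phi^\circ\|$. The numerator equals

$$\langle y,Hy\rangle-\langle y,H\hat e\rangle^2/\langle\hat e,H\hat e\rangle.$$

The field $H_0\hat e$ is constant, so $\langle\phi^\circ,H\hat e\rangle=\langle\phi^\circ,V\hat e\rangle$. The subtracted term is therefore $O(\eta^2)\|\phi^\circ\|^2$, and

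$$m\sin^2(u,q)=\langle\phi^\circ,H_0\phi^\circ\rangle+O(\eta)\|\phi^\circ\|^2. \tag{14}$$

Here $\phi^\circ=\xi^\circ+\omega^\circ$. By (8) and by integrating the tail in Lemma 4,

$$\mathbb E\|\xi^\circ\|^2\le CmK/s,\qquad\mathbb E[\mathbf 1_{\mathcal G_1}\|\omega^\circ\|^2]\le C\eta^2mK/s.$$

By (13), $\|\xi\|^2/m\le Cn$ always. The complement of $\mathcal G_1$ thus contributes $O(n^{-3})$, which is at most $C\eta K/s$. Cauchy–Schwarz in (14) now gives

$$\mathbb E\sin^2(u,q)=m^{-1}\mathbb E\langle\xi^\circ,H_0\xi^\circ\rangle+O(\eta K/s).$$

Use the tensor product of orthonormal eigenbases of $W$ and $\Sigma$. The $(k,j)$ coefficient of $Ee$ is centered with variance $\sigma_j^2/s$. For $k\ge2$, the operator $GQ$ multiplies it by $w_k^{c/2}/(1-\lambda_jw_k^c)$, and the eigenvalue of $H_0$ is $\lambda_jw_k^c$. The main term is therefore $\mathcal V$. ∎

**Proof of Corollary 1.** As observed in [1], given $X$ the coordinates of $q^{(T)}$ in an eigenbasis of $\Xi$ are independent centered Gaussians. Their variances are $\sum_{t=0}^T(\alpha n\mu_k)^{2(T-t)}\varsigma_t^2$. For $k\ge2$, the ratio to the first variance is at most $\rho(\mu_2/\mu_1)^{2T}$. On the event (4), this is at most $\rho e^{-\gamma T}$.

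Except with probability $\tau$, the square of the first coordinate is at least $\tau^2$ times its variance. Except with probability $\tau$, the sum of the remaining squares is at most $1/\tau$ times its mean. Hence $\sin^2(q,q^{(T)})\le n\rho\tau^{-3}e^{-\gamma T}$.

By (5) and Markov's inequality, $\sin^2(u,q)\le CK/(s\tau)$ except with probability $\tau$. The triangle inequality for the sine distance finishes the proof. ∎

### D. Proof of Theorem 2

Let $a>0$ be small. Suppose that $p\log n\le as$ and $\kappa^2\ge s$, but $\Pr(\mathrm{err}_\infty<a)>1-a$.

On $\mathcal F\cap\{\mathrm{err}_\infty<a\}$, scale $\phi$ so that $\psi=Q\phi$ satisfies $\|\psi-e\|_\infty<a$. Then

$$\mu_1\phi=e+QEe+QA(\psi-e).$$

Lemma 1 gives $\|\phi-e\|_\infty\le C\sqrt a$, and such a bound persists after rescaling to $\langle\phi,e\rangle=m$. Also $n^{-6}\le(\log n)/n\le a$. Hence $\Pr(\mathcal G(1,\epsilon))\ge1-2a$ with $\epsilon=C\sqrt a$.

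The variable $Z=v^\top\xi_1$ is a linear combination of the i.i.d. bounded variables $(v^\top x_l)^2-1$, $l=1,\dots,n$. By transitivity,

$$\operatorname{Var}Z=\frac{\sigma_1^2}{n}\sum_{k\ge2}\frac{w_k^c}{(1-w_k^c)^2}\ge\frac{\sigma_1^2\kappa^2}{s}.$$

For an independent copy $Z'$ we have $\mathbb E(Z-Z')^4\le C(\operatorname{Var}Z)^2$. The Paley–Zygmund inequality gives a constant $b_0>0$ with

$$\Pr\big(|Z-Z'|\ge\sqrt{\operatorname{Var}Z}\big)\ge b_0. \tag{15}$$

On the other hand, $Z=v^\top(\phi_1-v-\omega_1)$ on $\mathcal G(1,\epsilon)$. Since $p\le1\le s\le\kappa^2$, we have $1\le K/s\le2\kappa^2/s$. For $t\ge1$, Lemma 4 therefore gives

$$|Z+v^\top\omega_*|\le\epsilon+Ct\epsilon\sqrt{K/s}\le Ct\sqrt{a\operatorname{Var}Z},$$

except with probability $2a+16de^{-t^2/4}$. The same holds for $Z'$. Taking $t$ large and then $a$ small contradicts (15). ∎

### E. Proof of Theorem 3

Put $\tilde u=Xv/\sqrt n=Fe/\sqrt m$. By the law of large numbers, $\|\tilde u-u\|\to0$ in probability for a suitable sign of $u$. Also $\mu_1\ge\|\tilde u\|^2\to1$.

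**1) Accuracy for $\nu\ge2$, and formula (6).** Index the eigenvalues of $W$ by integer vectors $k\in(-L/2,L/2]^\nu$. Then

$$1-w_k=\nu^{-1}\sum_l\sin^2(\pi k_l/L)\ge4|k|^2/(\nu L^2).$$

Using $w^c\le e^{-c(1-w)}$ and $(e^t-1)^{-2}\le t^{-2}e^{-t}$, we get

$$p\le C\Big(\frac1m+c^{-\nu/2}\Big),\qquad\kappa^2\le\frac{CL^{4-\nu}}{c^2}\sum_{k\ne0}|k|^{-4}e^{-4c|k|^2/(\nu L^2)}.$$

The sum is $O(1)$ for $\nu\le3$, $O(\log L)$ for $\nu=4$, and $O((L/\sqrt c)^{\nu-4})$ for $\nu\ge5$. In each stated range $\eta\to0$, so Theorem 1 applies.

On the ring, if $c\ll m^2$, dominated convergence gives

$$\frac{c^2}{m^3}\,\kappa^2\longrightarrow2\sum_{k\ge1}(\pi k)^{-4}=\frac1{45}.$$

In this range $p=o(\kappa^2)$, and the terms of $\mathcal V$ with $j\ge2$ total $O(p/s)$. If also $c\gg m^{3/2}\sqrt{\log m}$, then $\eta\to0$ and (5) yields (6).

**2) Accuracy on the ring without a logarithm.** Let $J=\mathcal L+\gamma I$ and $\beta=\|J^{-1/2}VJ^{-1/2}\|$. The matrix inside this norm is a sum of $n$ independent centered terms $Z_a$. As in Lemma 1, $\pm Z_a\preceq M_a$, and transitivity gives $\operatorname{Tr}M_a=(R/n)\operatorname{Tr}(PJ^{-1})$. On the ring,

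$$\operatorname{Tr}(PJ^{-1})\le\frac1\gamma+\frac dg+d\sum_{k\ne0}\frac{w_k^c}{1-w_k^c}\le C\Big(1+\frac{m^2}c\Big).$$

Since $\|Z_a\|_F\le\operatorname{Tr}M_a$, we obtain $\mathbb E\beta^2\le C(1+m^2/c)^2/n$. This tends to zero when $c\gg m^{3/2}$.

Let $y$ be the unit top eigenvector of $H$ corresponding to $q$. Comparing its Rayleigh quotient with that of $e$ gives $\mathcal N(y)\le\beta(\mathcal N(y)+2\gamma)$. Since $\mathcal N(y)\ge\gamma\sin^2(y,e)$, we get $\sin^2(y,e)\le4\beta$ whenever $\beta\le1/2$. Finally, $\|F\|\le\sqrt R$ and $\|\tilde u\|\to1$, so $\sin(q,\tilde u)\to0$.

**3) Localization for $\nu\le3$.** We show that two distant regions can both carry mass only if their top eigenvalues nearly coincide. An estimate of Wegner's type [14] shows that this is unlikely.

Fix an integer $k\ge6$. Cut the grid along its first coordinate into slabs $I_1,\dots,I_k$ of nearly equal width. Let $I_a^+$ be the union of $I_a$ and its two neighbors. Let $\mu^{(a)}\le\mu_1$ be the top eigenvalue of the principal submatrix of $\Xi/n$ on $I_a^+$. It depends only on the data in $I_a^+$.

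Call $I_a$ *heavy* if it carries at least $k^{-2}$ of $\|q\|^2$. Choose a $(2k/L)$-Lipschitz function $f$ of the first coordinate that equals $1$ on $I_a$ and vanishes outside $I_a^+$. The $c$-step walk has mean squared displacement at most $c$, so $\sum_jP_{ij}(f_i-f_j)^2\le4k^2c/L^2$. The blocks of $\Xi/n$ have norm at most $RP_{ij}$. Thus (7) gives

$$\langle fq,(\mu_1-\Xi/n)fq\rangle\le2Rk^2c/L^2.$$

For a heavy slab $\|fq\|^2\ge k^{-2}$, and hence

$$0\le\mu_1-\mu^{(a)}\le2Rk^4c/L^2. \tag{16}$$

Let $\chi$ be the square root of the density of $x$, and let $\chi_t$ be that of $e^{t/2}x$. Dilations act unitarily on $L^2(\mathbb R^d)$, and $\chi$ has compact support and a square-integrable gradient. Therefore $\|\chi_t-\chi\|_{L^2}\le C|t|$. By tensorization of the Hellinger distance, multiplying all rows by $e^{t/2}$ changes their joint law by at most $C\sqrt n\,|t|$ in total variation.

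This multiplication shifts $\log\mu^{(a)}$ by exactly $t$. Comparing distribution functions shows that $\log\mu^{(a)}$ lies in any given interval of length $t$ with probability at most $C\sqrt n\,t$.

If $I_a^+$ and $I_b^+$ are disjoint, then $\mu^{(a)}$ and $\mu^{(b)}$ are independent. By (16) and $\mu_1\ge1-o(1)$, the probability that some such pair of slabs is heavy is at most

$$Ck^6c\sqrt n/L^2+o(1).$$

This tends to zero when $c\ll L^{2-\nu/2}=m^{2/\nu-1/2}$.

With probability tending to one, all heavy slabs thus lie among five consecutive slabs. These carry at least $1-1/k$ of $\|q\|^2$. They carry at most $C/k$ of $\|\tilde u\|^2$, because every squared entry of $\tilde u$ is at most $R/n$. Hence $|\langle q,\tilde u\rangle|\le C/\sqrt k$. Letting $k\to\infty$ proves both localization and asymptotic orthogonality.

**4) Failure for $\nu\ge4$.** This is the classical rare-region argument of Lifshitz; compare [8]. Since $\sigma_1>0$, there is $b>0$ with $\Pr((v^\top x)^2\ge1+2b)>0$.

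Take boxes of side $\ell=\lfloor(a\log m)^{1/\nu}\rfloor$. For a small constant $a$, all rows in a given box satisfy this inequality with probability at least $m^{-1/2}$. There are $m^{1-o(1)}$ disjoint boxes, so such a box $\mathcal S$ exists with probability tending to one.

Since $c\ll\ell^2$, we have $\langle\mathbf 1_{\mathcal S},Q\mathbf 1_{\mathcal S}\rangle=(1-o(1))|\mathcal S|$. Testing $H$ on $\mathbf 1_{\mathcal S}v$ and using Cauchy–Schwarz gives, for large $L$,

$$\mu_1\ge\frac{1+2b}{|\mathcal S|}\sum_{z\in\mathcal S}(Q\mathbf 1_{\mathcal S})_z^2\ge1+b.$$

On the other hand, $(\Xi/n-I)\tilde u=\mathrm D(X)PEe/\sqrt n$. Its expected squared norm is at most $Cp/s$, which tends to zero because $c\to\infty$. Therefore

$$b\,|\langle q,\tilde u\rangle|\le|\langle q,(\Xi/n-I)\tilde u\rangle|\longrightarrow0$$

in probability. ∎

## References

[1] A. Campbell, A. Scaglione, and S. Peisert, "Decentralized differentially private power method," arXiv:2507.22849, 2025.

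[2] A. Scaglione, R. Pagliari, and H. Krim, "The decentralized estimation of the sample covariance," *Asilomar Conf. Signals, Systems and Computers*, 2008.

[3] W. Suleiman, M. Pesavento, and A. M. Zoubir, "Performance analysis of the decentralized eigendecomposition and ESPRIT algorithm," *IEEE Trans. Signal Process.*, 2016; arXiv:1506.08842.

[4] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Mach. Learn. Res.*, 2021; arXiv:2102.03990.

[5] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[6] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," *NeurIPS*, 2022.

[7] C. Labbé, "The continuous Anderson Hamiltonian in $d\le3$," *J. Funct. Anal.*, vol. 277, 2019.

[8] F. Merkl and M. V. Wüthrich, "Phase transition of the principal Dirichlet eigenvalue in a scaled Poissonian potential," *Probab. Theory Relat. Fields*, vol. 119, pp. 475–507, 2001.

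[9] S. Gabriel and T. Rosati, "Fluctuations in the weakly coupled 4D Anderson Hamiltonian," arXiv:2602.22509, 2026.

[10] Y. Deng and H. Shen, "The four-dimensional Anderson model: A case study for critical SPDEs," arXiv:2607.10105, 2026.

[11] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[13] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[14] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.
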